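# Exploiting Median and Minimum Similarity for Communication-Efficient Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal decentralized optimization (PDO) methods save communication when the local functions are similar. Their guarantees were first stated for the largest dissimilarity among the nodes, and Takezawa et al. (2025) improved this to the root-mean-square dissimilarity. We show that the *median* dissimilarity suffices, and that even the *smallest* one does. For each pair of points, a single node needs to resemble the global objective. This node is unknown and may change with the pair.

On a network of diameter $D$, either condition with constant $\sigma$ allows $O(D\sqrt{\sigma/\mu}\log(1/\epsilon)+D\log\log(L/\sigma))$ communication rounds. The first term is optimal on every network with $n\ge5$ nodes when $L\ge n\sigma$. For the median, the method has optimal local computation and short messages. For the minimum it needs long messages, but a second method works with short ones at the price of a factor $\tilde O(n)$ in rounds.

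## 1 Introduction

In decentralized optimization, $n$ nodes minimize the average $f$ of their local functions $f_i$ by exchanging messages with their neighbors. Communication usually costs more than local work, so one wants each node to make as much progress as possible between exchanges.

How much progress is possible depends on how well $f_i$ predicts changes in $\nabla f$. The analyses of SONATA and its accelerated version (Sun et al., 2022; Tian et al., 2022) pay for the worst prediction error among the nodes, $\delta_{\max}$. Accelerated-SPDO (Takezawa et al., 2025) pays only for the root mean square $\delta$ of these errors. Alternatively, one can fix a node in advance and pay for its worst error over all points, which is $\delta_{\rm best}$ for the best choice of node (Kovalev et al., 2022).

Both approaches are sensitive to exceptions. One atypical node can dominate $\delta$, and $\delta_{\rm best}$ is large as soon as every node is atypical somewhere. This suggests a question: *how many nodes have to be similar to $f$ at a time?* We prove that one is enough. Our contributions, summarized in Table 1, are as follows.

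- **Median-PDO** replaces $\delta$ by the median dissimilarity $\delta_{\rm med}$. It keeps the optimal computational complexity and loses a doubly logarithmic factor in communication.
- **Hull-PDO** replaces $\delta$ by the minimum dissimilarity $\delta_{\min}$ and loses a factor $\tilde O(n)$. It rests on a structural result: the convex hull of the local proximal solutions contains a nearly optimal point of the global proximal problem.
- **Pipelined-PDO** removes these factors from the number of rounds by using longer messages. It matches a lower bound on every network.
- All upper bounds cover both the convex and the strongly convex case.

**Table 1.** Strongly convex case, with similarity constants at least $\mu$. Constants and a factor $\log(1/\epsilon)$ are omitted. Here $1-\rho$ is the spectral gap, and $\tau\approx\log\log(L/\sigma)$, where $\sigma$ is the similarity constant of the row. Pipelined-PDO needs $O(D\tau)$ further rounds. The two server-based baselines are run on a spanning tree.

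| Algorithm | Reference | Communication | Vectors per message | Computation |
|---|---|---|---|---|
| Accelerated-SPDO | Takezawa et al. (2025) | $\sqrt{\frac{\delta}{\mu(1-\rho)}}\log\frac L\mu$ | $1$ | $\sqrt{L/\mu}$ |
| Acc-S-DANE | Jiang et al. (2024) | $D\sqrt{\delta/\mu}$ | $1$ | $\sqrt{L/\mu}$ |
| Acc-Extragradient | Kovalev et al. (2022) | $D\sqrt{\delta_{\rm best}/\mu}$ | $1$ | $\sqrt{L/\mu}$ |
| **Median-PDO** | Th. 1 | $D\tau\sqrt{\delta_{\rm med}/\mu}$ | $1$ | $\sqrt{L/\mu}$ |
| **Hull-PDO** | Th. 3 | $\tilde O(Dn\sqrt{\delta_{\min}/\mu})$ | $1$, and $n$ scalars | $\tilde O(\sqrt{L/\mu}+n\sqrt{\delta_{\min}/\mu})$ |
| **Pipelined-PDO** | Th. 4 | $D\sqrt{\delta_{\rm med}/\mu}$ | $\tau\log(2\tau)$ | $\sqrt{L/\mu}$ |
| **Pipelined-PDO** | Th. 4 | $D\sqrt{\delta_{\min}/\mu}$ | $n^{O(\tau^2)}$ | $n^{O(\tau^2)}\sqrt{L/\mu}$ |

**Notation:** Norms are Euclidean. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(L/\sigma)$.

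## 2 Related Work

**Optimization under Similarity:** Our local subproblem is that of DANE (Shamir et al., 2014). Root-mean-square similarity was used by Khaled and Jin (2023), Lin et al. (2023) and Jiang et al. (2024), and was brought to networks by Takezawa et al. (2025). Wang (2026) studies it together with the similarity of one designated client. Gaucher et al. (2026) combine similarity with robust aggregation, but there the honest clients form a fixed set and the others are excluded from the objective. In our setting every node contributes to $f$. To our knowledge, no earlier bound depends on an order statistic taken separately at each pair of points.

**Proximal-point Methods:** Our outer loop is the method of Monteiro and Svaiter (2013), in the form used by Jiang et al. (2024). Accumulating proximal terms to make a gradient small is due to Allen-Zhu (2018); see also Lan et al. (2023). Selecting a point close to a majority of estimates goes back to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). The closest predecessor of Section 4 is proxBoost (Davis et al., 2021), which combines such a selection with geometrically increasing proximal weights in stochastic optimization. Similarity lets us square the weights at each stage.

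Minimizing over combinations of local solutions appears in Ferris and Mangasarian (1994). Our treatment of delayed information uses a virtual sequence, as in Stich and Karimireddy (2020).

## 3 Problem Setup

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$.

**Assumption 1 (Convexity).** Each $f_i$ is convex. The function $f$ is $\mu$-strongly convex for some $\mu\ge0$ and has a minimizer $x^\star$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Network).** The $n\ge2$ nodes form a fixed, connected, undirected graph of diameter $D$.

**Definition 1 (Similarity).** Let $h_i=f-f_i$. For $x\ne y$, let
$$\delta_i(x,y)=\frac{\|\nabla h_i(x)-\nabla h_i(y)\|}{\|x-y\|}.$$
Let $\delta_{(k)}$ be the supremum over $x\neq y$ of the $k$-th smallest of these $n$ numbers. Set
$$\delta_{\min}=\delta_{(1)},\qquad \delta_{\rm med}=\delta_{(\lfloor n/2\rfloor+1)},\qquad \delta_{\max}=\delta_{(n)}.$$

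The earlier constants are $\delta=\sup_{x\ne y}(\frac1n\sum_i\delta_i(x,y)^2)^{1/2}$ and $\delta_{\rm best}=\min_i\sup_{x\ne y}\delta_i(x,y)$.

**Remark 1.** We have $\delta_{\min}\le\min\{\delta_{\rm med},\delta,\delta_{\rm best}\}$. Markov's inequality gives $\delta_{\rm med}\le\sqrt2\,\delta$. More generally, for any $q>0$, $\delta_{\rm med}$ is at most $2^{1/q}$ times the constant defined with the $q$-th power mean.

The gaps can be large. In the next two examples, $\varphi$ is a common smooth convex function, $e$ is a unit vector, and $s=\langle e,x\rangle$.

**Example 1 (Robust regression with different labels).** Let $f_i(x)=\varphi(x)+\beta H(s-2i)$, where $H$ is the Huber loss with threshold $1$. For a pair of points, let $m_i$ be the fraction of the corresponding $s$-interval that lies in $[2i-1,2i+1]$, and let $\bar m$ be the mean of the $m_i$. Then $\delta_i(x,y)\le\beta|m_i-\bar m|$, with equality when $x-y$ is parallel to $e$. Since $\sum_i m_i\le1$, we get $\delta_{\rm med}\le2\beta/n$. Pairs inside a single interval give $\delta\ge\beta\sqrt{n-1}/n$ and $\delta_{\rm best}\ge\beta(1-1/n)$.

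**Example 2 (An unbounded gap).** Let $b_1,\dots,b_n$ be smooth functions with disjoint compact supports and $\max|b_i''|=1$, and put $b_{n+1}=b_1$. Let
$$f_i(x)=\varphi(x)+\beta\big(s^2/2+b_i(s)-b_{i+1}(s)\big).$$
At most two of the $\nabla h_i$ are nonzero at any point, so at most four of the $\delta_i(x,y)$ are nonzero. For $n\ge9$ this gives $\delta_{\rm med}=0$, while $\delta\ge\beta\sqrt{2/n}$ and $\delta_{\rm best}=\beta$.

**Evaluation Metric:** Communication is the number of rounds of exchanges between neighbors. We also report the number of vectors in a message. Computation is the number of first-order oracle calls per node.

Our methods use a breadth-first spanning tree, on which a broadcast or an exact sum takes at most $D$ rounds. If the graph has a gossip matrix with spectral gap $1-\rho$, then $D=O(\log n/\sqrt{1-\rho})$ (Chung et al., 1994).

The methods receive a number $\sigma>0$ with $\mu\le\sigma\le L$. Node $i$ is *similar at* $(x,y)$ if $\|\nabla h_i(x)-\nabla h_i(y)\|\le\sigma\|x-y\|$. With $d_0=\|x^{(0)}-x^\star\|$, define
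$$\tau=\Big\lceil\log_2\log_2\frac{4L}\sigma\Big\rceil,\qquad \ell=2+\log\Big(1+\frac L\sigma\Big),$$
$$R_\epsilon=\begin{cases}1+\sqrt{\sigma/\mu}\,\log\big(1+\sqrt{\mu d_0^2/\epsilon}\big)&\text{if }\mu>0,\\ 1+\sqrt{\sigma d_0^2/\epsilon}&\text{if }\mu=0.\end{cases}$$

## 4 Proximal Decentralized Optimization under Median Similarity

A sharper analysis of PDO cannot give a bound in terms of $\delta_{\rm med}$. On a complete graph with $n\ge5$, take $f_i(x)=\frac{\beta_i}2\langle e,x\rangle^2+\frac\mu2\|x\|^2$ with $\beta_1=0$, $\beta_2=2\beta$ and $\beta_i=\beta$ otherwise. Then $\delta_{\rm med}=0$. Exact PDO with proximal weight $\lambda$ multiplies $\langle e,x\rangle$ by
$$1-\frac1n\sum_i\frac{\beta+\mu}{\beta_i+\mu+\lambda},$$
so it diverges unless $\lambda+\mu\ge\beta/(2n)$. The directions orthogonal to $e$ then contract no faster than $1-2n\mu/\beta$. We therefore replace averaging by a selection rule.

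**Local step.** Fix an *anchor* $z$ and a quadratic $Q$ with Hessian $\Lambda I$. Write
$$F=f+Q,\qquad p=\arg\min F,\qquad F_i=f_i+\langle\nabla h_i(z),\cdot\rangle+Q.$$
After receiving $\nabla f(z)$, node $i$ computes a *candidate* $c_i$ such that
$$\|\nabla F_i(c_i)\|\le\sigma\|c_i-z\|.\tag{1}$$
A selection rule turns the candidates into one point $z^+$. The rule has *accuracy* $\Delta$ if, whenever $\Lambda\ge256\Delta$,
$$\|z^+-p\|\le\frac\Delta\Lambda\|z-p\|.\tag{2}$$

> **Algorithm 1: Vote**
> 1. Draw a node $j$ uniformly at random and broadcast $c_j$.
> 2. Node $i$ approves if $\|c_i-c_j\|\le\frac{12\sigma}\Lambda\|c_i-z\|$.
> 3. If more than $n/2$ nodes approve, return $c_j$. Otherwise repeat.

**From distance to gradient.** Inequality (2) controls a distance, whereas acceleration needs a small gradient. Converting one into the other by smoothness would bring back a power of $L$. Instead, we move the anchor to $z^+$ and add a stronger proximal term there. A stronger term makes (2) more accurate, which permits a much stronger term at the next stage. Set
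$$\lambda_t=128\,\Delta\,2^{2^{t-1}},\qquad\lambda=\lambda_1,\qquad T=\min\{t\ge1:\lambda_{t+1}\ge L\}.$$
We always have $\Delta\ge\sigma$, so $T\le\tau$.

> **Algorithm 2: Chain($y$)**
> 1. Set $z_0=y$.
> 2. For $t=1,\dots,T$, run the local step with anchor $z_{t-1}$ and $Q_t=\sum_{s=1}^t\frac{\lambda_s}2\|\cdot-z_{s-1}\|^2$. Let $z_t$ be the selected point.
> 3. Return $x=z_T$ and $g=\nabla f(x)$.

**Outer loop.** Let $A_0=0$, $A_{r+1}=A_r+a_{r+1}$ and $B_r=1+\mu A_r$, where $a_{r+1}>0$ solves $2\lambda a_{r+1}^2=A_{r+1}B_r$. Define
$$v^{(r)}=\frac1{B_r}\Big(x^{(0)}+\sum_{j=1}^ra_j\big(\mu x^{(j)}-g^{(j)}\big)\Big),\qquad \bar y^{(r)}=\frac{A_rx^{(r)}+a_{r+1}v^{(r)}}{A_{r+1}}.\tag{3}$$

> **Algorithm 3: Outer loop**
>
> For $r=0,\dots,R-1$, set $(x^{(r+1)},g^{(r+1)})=\text{Chain}(\bar y^{(r)})$.

**Median-PDO** is Algorithm 3 with the rule Vote and $\Delta=20\sigma$.

### 4.1 Convergence Analysis

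The proof of the following theorem is in Appendix C.

**Theorem 1.** Let Assumptions 1–3 hold and $\delta_{\rm med}\le\sigma$. For some $R=O(R_\epsilon)$, Median-PDO satisfies $f(x^{(R)})-f(x^\star)\le\epsilon$ with probability one. It uses $O(D\tau R_\epsilon)$ rounds in expectation, messages of $O(1)$ vectors, and $O(\sqrt{L/\sigma}\,R_\epsilon)$ oracle calls per node.

### 4.2 Discussion

**Comparison with Average Similarity:** The computation is of the same order as that of Accelerated-SPDO. In Example 1, up to the factor $\tau$, the communication bound improves by $n^{1/4}$ on the bounds in terms of $\delta$ and by $n^{1/2}$ on the bound in terms of $\delta_{\rm best}$.

**Other Quantiles:** Suppose only that $\delta_{(k)}\le\sigma$, and let $\alpha=k/n$. One can select a random candidate at each stage, test the finished chain, and repeat on failure. This multiplies the expected costs in Theorem 1 by at most $\alpha^{-\tau}$ (Appendix C). For fixed $\alpha$, that factor is polylogarithmic in $L/\sigma$.

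## 5 Proximal Decentralized Optimization under Minimum Similarity

Now assume only $\delta_{\min}\le\sigma$. Some candidate is still close to $p$, but a vote cannot identify it. Its closeness also gives no $L$-free bound on its objective value, because $F$ may be very steep near $p$.

We therefore search the convex hull $\mathcal C=\operatorname{conv}\{c_1,\dots,c_n\}$. The rule **Hull** runs $O(n\ell)$ steps of the center-of-gravity method on the function $\pi\mapsto F(\sum_i\pi_ic_i)$ over the probability simplex, and returns the best point found. **Hull-PDO** is Algorithm 3 with this rule and $\Delta=6\sqrt\ell\,\sigma$.

### 5.1 Convergence Analysis

The next theorem shows that the smoothness constant affects the best point of the hull only through a logarithm. The proofs are in Appendix D.

**Theorem 2.** Let Assumptions 1 and 2 hold, $\delta_{\min}\le\sigma$ and $\Lambda\ge3\sqrt\ell\,\sigma$. For any candidates satisfying (1),
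$$\min_{x\in\mathcal C}F(x)-F(p)\le\frac{12\,\ell\,\sigma^2}\Lambda\|z-p\|^2.$$

**Theorem 3.** Let Assumptions 1–3 hold and $\delta_{\min}\le\sigma$. Hull-PDO finds a point $x$ with $f(x)-f(x^\star)\le\epsilon$ in $O(Dn\ell^{5/4}\tau R_\epsilon)$ rounds. Its messages contain $O(1)$ vectors and $O(n)$ scalars. Each node makes $O((\sqrt{L/\sigma}+n\ell^{5/4})\tau R_\epsilon)$ oracle calls.

**Discussion:** The proof of Theorem 2 follows a path from $p$ towards $\mathcal C$. At each point of the path it uses whichever node is similar there, so no node has to be reliable along the whole path. The algorithm never computes the path or identifies these nodes.

## 6 Pipelined Proximal Decentralized Optimization Method

Algorithm 3 waits for each chain to finish. However, after $t$ stages the pair
$$(z_t,\hat g_t),\qquad \hat g_t:=-\nabla Q_t(z_t),$$
already approximates the output $(x,g)$ with an error that decays geometrically in $t$. We can therefore start the next chain at once.

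> **Algorithm 4: Pipelined-PDO**
>
> For phase $r=0,\dots,R+T-2$:
> 1. If $r<R$, evaluate (3), replacing the output of each unfinished chain by its current $(z_t,\hat g_t)$. Call the result $y^{(r)}$ and start chain $r$ from it.
> 2. Advance all unfinished chains by one stage, in parallel.
> 3. If a chain $j$ has completed $T$ stages, record its output $(x^{(j+1)},g^{(j+1)})$.

Under median similarity, each stage uses Vote and $\Delta=20\sigma$. Under minimum similarity, we take $\Delta=4\sigma$ and postpone the selection. All $n$ candidates are pursued at each stage, and one branch of a chain is kept when that chain finishes. Appendix E gives the details.

### 6.1 Convergence Analysis

**Theorem 4.** Let Assumptions 1–3 hold. In both cases below, Pipelined-PDO finds a point $x$ with $f(x)-f(x^\star)\le\epsilon$ in
$$O\big(D(R_\epsilon+\tau)\big)$$
rounds.

**Median Case:** If $\delta_{\rm med}\le\sigma$, the bound on rounds holds in expectation. Messages contain $O(\tau\log(2\tau))$ vectors, and each node makes $O(\sqrt{L/\sigma}\,R_\epsilon)$ oracle calls.

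**Minimum Case:** If $\delta_{\min}\le\sigma$, the method is deterministic. Messages contain $n^{O(\tau^2)}$ vectors, and each node makes $n^{O(\tau^2)}\sqrt{L/\sigma}\,R_\epsilon$ oracle calls.

### 6.2 Discussion

**Optimality:** The number of vectors in a message does not depend on $d$ or $\epsilon$. The method forms only linear combinations of the starting point and gradients, so the lower bound of Appendix A applies to it. For $\mu>0$, $n\ge5$, $L\ge n\sigma$ and small $\epsilon$, the optimal number of rounds for such methods is therefore
$$\Theta\big(D\sqrt{\sigma/\mu}\,\log(\mu d_0^2/\epsilon)\big)$$
on every network, under either $\delta_{\rm med}\le\sigma$ or $\delta_{\min}\le\sigma$.

**Limits of the Relaxation:** One similar node cannot be weakened to a similar average of two nodes. For $n=2$ that condition holds with constant zero, yet $\Omega(\sqrt{L/\mu}\log(1/\epsilon))$ rounds can be necessary (Arjevani and Shamir, 2015).

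## 7 Conclusion

The optimal number of rounds under similarity is attainable as soon as one node is similar at each pair of points. If a majority is similar, it is attainable with short messages and optimal local computation.

Our methods use a spanning tree rather than gossip, they need to know $\sigma$, and their constants are not optimized. We do not know whether minimum similarity admits a method with both $O(1)$ vectors per message and an overhead that is only polylogarithmic in $n$ and $L/\sigma$.

## A Comparison with Lower Bound

In a *span method*, every node starts with the vector $0$. It may form linear combinations of the vectors it holds and evaluate its own gradient at them, any number of times. In each round it may send all its vectors to its neighbors. The construction below is that of Scaman et al. (2017). We only add the observation that its median dissimilarity is small.

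**Theorem 5.** Let Assumption 3 hold, $n\ge5$, $0<\mu\le\sigma$ and $L\ge n\sigma$. For every $N$ there are quadratics satisfying Assumptions 1 and 2, with $\delta_{\min}\le\delta_{\rm med}\le\sigma$, such that every vector $x$ held by a span method after $N$ rounds satisfies
$$f(x)-f(x^\star)\ge\frac{\mu d_0^2}4\exp\Big(-4\sqrt{\mu/\sigma}\,(1+N/D)\Big).$$

*Proof.* Let $m=1+\lfloor N/D\rfloor$ and $d=2m$. Let $\theta\in(0,1)$ solve $\theta+1/\theta=2+4\mu/\sigma$. Since $2\cosh a\ge2+a^2$, we have $\theta\ge e^{-2\sqrt{\mu/\sigma}}$. In coordinates, put
$$q_0=(x_1-1)^2,\qquad q_k=(x_k-x_{k+1})^2\quad(1\le k<d),\qquad q_d=(1-\theta)x_d^2.$$
Every node holds $\frac\mu2\|x\|^2$. Two nodes at distance $D$ additionally hold $\frac{n\sigma}8\sum_{k\text{ even}}q_k$ and $\frac{n\sigma}8\sum_{k\text{ odd}}q_k$, respectively. All these functions are convex and $(n\sigma/2+\mu)$-smooth. For the other $n-2>n/2$ nodes, $h_i=\frac\sigma8\sum_kq_k$ is $\sigma$-smooth. Hence $\delta_{\rm med}\le\sigma$.

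The optimality conditions give $x_k^\star=\theta^k$. For $k\ge1$, coordinate $k+1$ first becomes nonzero at the owner of $q_k$, and only after coordinate $k$ has arrived from the other owner. Each transfer takes $D$ rounds, so $x_k=0$ for all $k>m$. Therefore
$$f(x)-f(x^\star)\ge\frac\mu2\sum_{k=m+1}^{2m}\theta^{2k}\ge\frac\mu4\theta^{2m}d_0^2.\qquad\square$$

## B Technical Lemmas

**Lemma 1 (Similar nodes).** Let $\Lambda\ge2\sigma$ and let (1) hold. If node $i$ is similar at $(x,z)$, then
$$\langle\nabla F(x),c_i-x\rangle\le\frac{2\sigma^2}\Lambda\|x-z\|^2.\tag{4}$$
If node $i$ is similar at $(p,z)$, then
$$\|c_i-p\|\le\frac{4\sigma}\Lambda\|z-p\|.\tag{5}$$

*Proof.* We have $\nabla F(x)-\nabla F_i(x)=\nabla h_i(x)-\nabla h_i(z)$. Strong convexity of $F_i$, similarity and (1) give
$$\begin{aligned}\Lambda\|x-c_i\|^2&\le\langle\nabla F_i(x)-\nabla F_i(c_i),x-c_i\rangle\\&\le\langle\nabla F(x),x-c_i\rangle+\sigma\big(\|x-z\|+\|c_i-z\|\big)\|x-c_i\|.\end{aligned}$$
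Using $\|c_i-z\|\le\|c_i-x\|+\|x-z\|$ and $\sigma\le\Lambda/2$, we obtain
$$\langle\nabla F(x),c_i-x\rangle\le2\sigma\|x-z\|\|c_i-x\|-\frac\Lambda2\|c_i-x\|^2.$$
Maximizing the right side over $\|c_i-x\|$ gives (4). At $x=p$ the left side vanishes, which gives (5). $\square$

A chain started at $y$, with output $(x,g)$, is called *valid* if
$$\|g+\lambda(x-y)\|\le\lambda\|x-y\|,\tag{6}$$
$$\lambda\|z_t-x\|+\|\hat g_t-g\|\le10^{-t}\|g\|\qquad(1\le t\le T).\tag{7}$$
The root of the tree can test both conditions once the chain has finished.

**Lemma 2 (Chains).** If every stage of a chain satisfies (2), then the chain is valid.

*Proof.* Let $\kappa=1/128$ and $\Lambda_t=\sum_{s\le t}\lambda_s$. The weights satisfy $\lambda_{t+1}=\kappa\lambda_t^2/\Delta$ and $\lambda_t\le\Lambda_t\le2\lambda_t\le\lambda_{t+1}$. Put
$$p_t=\arg\min(f+Q_t),\qquad u_t=\|z_{t-1}-p_t\|,\qquad e_t=\|z_t-p_t\|,\qquad\gamma=\lambda u_1.$$
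By (2), $e_t\le\Delta u_t/\lambda_t$, so $\lambda_{t+1}e_t\le\kappa\lambda_tu_t$. Comparing the values of $f+Q_{t+1}$ at $p_{t+1}$ and $p_t$, and using that $p_t$ minimizes $f+Q_t$, gives $u_{t+1}\le e_t$. By induction,
$$\lambda_tu_t\le\kappa^{t-1}\gamma,\qquad\lambda_{t+1}e_t\le\kappa^t\gamma.$$
Since $\|z_s-z_{s-1}\|\le u_s+e_s\le2u_s$, summing over $s>t$ gives
$$\lambda_{t+1}\|x-z_t\|\le3\kappa^t\gamma\qquad(1\le t\le T).\tag{8}$$

The choice of $T$ gives $\|\nabla(f+Q_T)(x)\|\le(L+\Lambda_T)e_T\le2\lambda_{T+1}e_T\le2\kappa^T\gamma$. Together with (8), this yields
$$\|g+\nabla Q_t(x)\|\le2\kappa^T\gamma+\sum_{s=t+1}^T\lambda_s\|x-z_{s-1}\|\le6\kappa^t\gamma.\tag{9}$$

For $t=1$, (9) reads $\|g+\lambda(x-y)\|\le6\kappa\gamma$. Because $\lambda_2=2\lambda$, we also have
$$\lambda\|x-y\|\ge\gamma-\lambda e_1-\lambda\|x-z_1\|\ge(1-2\kappa)\gamma.$$
These two bounds prove (6) and give $\|g\|\ge(1-8\kappa)\gamma=\frac{15}{16}\gamma$. Finally, by (8) and (9),
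$$\lambda\|z_t-x\|+\|\hat g_t-g\|\le(\lambda+\Lambda_t)\|z_t-x\|+6\kappa^t\gamma\le10.5\,\kappa^t\gamma\le10^{-t}\|g\|.\qquad\square$$

**Lemma 3 (Acceleration with perturbed centers).** For $0\le r<R$, let $(x^{(r+1)},g^{(r+1)})$ be the output of a valid chain started at a point $y^{(r)}$ with
$$\lambda\|y^{(r)}-\bar y^{(r)}\|\le\sum_{j=0}^{r-1}10^{-(r-j)}\|g^{(j+1)}\|.\tag{10}$$
Then $f(x^{(R)})-f(x^\star)\le d_0^2/(2A_R)$. This is at most $\epsilon$ for some $R=O(\sqrt{\Delta/\sigma}\,R_\epsilon)$.

*Proof.* Let $\Phi_r=A_r(f(x^{(r)})-f(x^\star))+\frac{B_r}2\|v^{(r)}-x^\star\|^2$. Fix $r$, and write $x=x^{(r+1)}$, $g=g^{(r+1)}$ and $a=a_{r+1}$. The point $v^{(r+1)}$ minimizes
$$\psi(v)=a\langle g,v-x\rangle+\frac{\mu a}2\|v-x\|^2+\frac{B_r}2\|v-v^{(r)}\|^2,$$
whose Hessian is $B_{r+1}I$. Dropping the middle term bounds $\min\psi$ from below, so
$$\psi(x^\star)\ge a\langle g,v^{(r)}-x\rangle-\frac{a^2}{2B_r}\|g\|^2+\frac{B_{r+1}}2\|v^{(r+1)}-x^\star\|^2.$$
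Strong convexity of $f$ gives
$$A_rf(x^{(r)})+af(x^\star)+\frac{B_r}2\|v^{(r)}-x^\star\|^2\ge A_{r+1}f(x)+A_r\langle g,x^{(r)}-x\rangle+\psi(x^\star).$$
Combining the two inequalities and using $a^2/B_r=A_{r+1}/(2\lambda)$, we get
$$\Phi_{r+1}-\Phi_r\le A_{r+1}\Big(\langle g,x-\bar y^{(r)}\rangle+\frac{\|g\|^2}{4\lambda}\Big).$$
Squaring (6) gives $\langle g,x-y^{(r)}\rangle\le-\|g\|^2/(2\lambda)$. Hence
$$\Phi_{r+1}-\Phi_r\le A_{r+1}\Big(-\frac{\|g\|^2}{4\lambda}+\|g\|\,\|y^{(r)}-\bar y^{(r)}\|\Big).$$

For $r\ge1$ we have $A_r\ge A_1=1/(2\lambda)$. Since $\mu\le\lambda$, the ratio $q=A_{r+1}/A_r$ satisfies $(q-1)^2/q=B_r/(2\lambda A_r)\le3/2$, so $q\le4$. With $b_r=\sqrt{A_{r+1}}\|g^{(r+1)}\|$, condition (10) now gives
$$\lambda(\Phi_{r+1}-\Phi_r)\le-\frac14b_r^2+\sum_{t=1}^r5^{-t}b_rb_{r-t}.$$
Sum over $r<R$. For each $t$, the Cauchy–Schwarz inequality gives $\sum_rb_rb_{r-t}\le\sum_rb_r^2$, and $\sum_{t\ge1}5^{-t}=1/4$. Thus $\Phi_R\le\Phi_0=d_0^2/2$.

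It remains to bound $A_R$ from below. We have
$$\sqrt{A_{r+1}}-\sqrt{A_r}\ge\frac{a_{r+1}}{2\sqrt{A_{r+1}}}=\sqrt{\frac{B_r}{8\lambda}}\ge\frac{1+\sqrt{\mu A_r}}{4\sqrt\lambda}.$$
Hence $A_R\ge R^2/(16\lambda)$ and $1+\sqrt{\mu A_R}\ge(1+\frac14\sqrt{\mu/\lambda})^R$. The claim follows from $\lambda=256\Delta$. $\square$

**Lemma 4 (Local computation).** If $\sigma\le\Delta=O(L)$, one chain requires $O(\sqrt{L/\Delta}\,\log(2\Delta/\sigma))$ oracle calls per node, apart from those made by the selection rule.

*Proof.* We use the following result (Nesterov et al., 2021, Remark 1, building on Kim and Fessler, 2021). For a convex function with $\bar L$-Lipschitz gradient, $N$ gradient calls suffice to find a point whose gradient norm is $O(\bar L/N^2)$ times the initial distance to a minimizer.

Apply it to $F_i$, with $\bar L=L+\Lambda$ and minimizer $c_i^\star$. A run of $O(\sqrt{1+L/\Lambda})$ calls makes the gradient norm at most $\Lambda/2$ times the initial distance, and therefore halves the distance. After $\lceil\log_2(2\Lambda/\sigma)\rceil$ consecutive runs starting from $z$, the output satisfies
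$$\|\nabla F_i(c_i)\|\le\tfrac\sigma2\|z-c_i^\star\|,\qquad\|c_i-c_i^\star\|\le\tfrac12\|z-c_i^\star\|.$$
These two bounds imply (1).

The minimality of $T$ gives $\Lambda_t\le2\max\{L,256\Delta\}=O(L)$ for $t\le T$. Stage $t$ therefore costs $O(\sqrt{L/\lambda_t}\,\log(\lambda_t/\sigma))$ calls. Summing over $t$ with $\lambda_t=128\Delta\,2^{2^{t-1}}$ proves the claim. $\square$

## C Proof of Theorem 1

**Lemma 5.** If $\delta_{\rm med}\le\sigma$, then Vote has accuracy $20\sigma$, and each trial succeeds with probability greater than $1/2$.

*Proof.* Let $w=\|z-p\|$ and $\eta=4\sigma/\Lambda\le1/3$. Call node $i$ *good* if $\|c_i-p\|\le\eta w$. By (5), more than half of the nodes are good. Every good node satisfies $\frac23w\le\|c_i-z\|\le\frac43w$.

If $i$ and $j$ are both good, then $\|c_i-c_j\|\le2\eta w\le3\eta\|c_i-z\|$. So the candidate of a good node is always accepted.

Conversely, two strict majorities intersect, so an accepted $c_j$ is approved by some good node $i$. Hence
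$$\|c_j-p\|\le3\eta\|c_i-z\|+\eta w\le5\eta w.\qquad\square$$

*Proof of Theorem 1.* By Lemmas 5 and 2, every chain is valid. Lemma 3 applies with $y^{(r)}=\bar y^{(r)}$ and gives $R=O(R_\epsilon)$. There are $RT\le R\tau$ stages. Each uses $O(1)$ broadcasts and sums in expectation, since $Q_t$ is specified, up to an additive constant, by one vector and one scalar. Voting makes no oracle calls, so Lemma 4 bounds the computation. $\square$

*Other quantiles.* Suppose $\delta_{(k)}\le\sigma$ and take $\Delta=4\sigma$. By (5), a uniformly random candidate satisfies (2) with probability at least $\alpha=k/n$, conditionally on the past. By Lemma 2, a chain is then valid with probability at least $\alpha^T$. Repeating it until it is valid takes at most $\alpha^{-\tau}$ attempts in expectation, and Lemmas 3 and 4 apply as above.

## D Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Write $w=\|z-p\|$, $\bar L=L+\Lambda$ and $G=\min_{\mathcal C}F-F(p)$. For $s>0$, define
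$$V(s)=\min_x\Big\{F(x)+\frac s2\operatorname{dist}(x,\mathcal C)^2\Big\}.$$
Let $x_s$ be the minimizer, let $\bar x_s$ be its projection onto $\mathcal C$, and let $\xi_s=\|x_s-\bar x_s\|$.

*Step 1: the distance to the hull.* The optimality condition is $\nabla F(x_s)=s(\bar x_s-x_s)$. Since $\langle\bar x_s-x_s,c_i-\bar x_s\rangle\ge0$, we have
$$\langle\nabla F(x_s),c_i-x_s\rangle\ge s\xi_s^2\qquad\text{for every }i.$$
Some node is similar at $(x_s,z)$. Applying (4) to that node gives $s\xi_s^2\le\frac{2\sigma^2}\Lambda\|x_s-z\|^2$.

Also $F(x_s)\le V(s)\le\min_{\mathcal C}F$, so strong convexity gives $\|x_s-p\|^2\le2G/\Lambda$. Consequently,
$$s\xi_s^2\le E:=\frac{2\sigma^2}\Lambda\Big(2w^2+\frac{4G}\Lambda\Big)\qquad\text{for all }s>0.\tag{11}$$

*Step 2: integration.* The function $V$ is a minimum of affine functions of $s$. It is therefore concave, with supergradient $\xi_s^2/2$ at $s$. By (11),
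$$V(\bar L)-V(\Lambda)\le\int_\Lambda^{\bar L}\frac E{2s}\,ds\le\frac E2(\ell-2).$$

*Step 3: the endpoints.* Some node is similar at $(p,z)$, so (5) gives
$$V(\Lambda)\le F(p)+\frac\Lambda2\operatorname{dist}(p,\mathcal C)^2\le F(p)+\frac{8\sigma^2w^2}\Lambda.$$
At $s=\bar L$, the smoothness of $F$ and (11) give
$$\min_{\mathcal C}F\le F(\bar x_s)\le F(x_s)+s\xi_s^2+\frac s2\xi_s^2\le V(\bar L)+E.$$

Adding the last three displays, we obtain
$$G\le\frac{8\sigma^2w^2}\Lambda+\frac{\ell E}2=(8+2\ell)\frac{\sigma^2w^2}\Lambda+\frac{4\ell\sigma^2}{\Lambda^2}G.$$
The coefficient of $G$ on the right is at most $1/2$. Since $\ell\ge2$, it follows that $G\le12\ell\sigma^2w^2/\Lambda$. $\square$

*Proof of Theorem 3.* We keep the notation of the previous proof. Suppose that $z^+$ satisfies
$$F(z^+)\le\min_{\mathcal C}F+6\ell\sigma^2w^2/\Lambda.\tag{12}$$
Theorem 2 and strong convexity then give $\|z^+-p\|^2\le36\ell\sigma^2w^2/\Lambda^2$. This is (2) with $\Delta=6\sqrt\ell\,\sigma$. Note that $\Delta=O(L)$, so $\bar L=O(L)$ at every stage.

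To obtain (12), we use the following result (Bubeck, 2015, Theorem 2.1). On an $m$-dimensional convex body, $N$ steps of the center-of-gravity method minimize a continuous convex function to within $(1-1/e)^{N/m}$ times the difference between its maximum and its minimum.

Since $\nabla F_i(z)=\nabla F(z)$, strong convexity and (1) give $\Lambda\|c_i-z\|\le\bar Lw+\sigma\|c_i-z\|$. Hence $\|c_i-p\|\le3\bar Lw/\Lambda$, and $F$ varies by at most $9\bar L^3w^2/(2\Lambda^2)$ on $\mathcal C$. The ratio of this quantity to the tolerance in (12) is at most $(\bar L/\sigma)^3$. Thus $N=O(n\ell)$ steps suffice, and $w$ need not be known.

In one step, the root broadcasts $\pi$. The tree then computes $x=\sum_i\pi_ic_i$, the value $F(x)$, the gradient $\nabla F(x)$, and the $n$ scalars $\langle\nabla F(x),c_i\rangle$. This takes $O(D)$ rounds and one oracle call per node.

Lemmas 2 and 3 give $R=O(\ell^{1/4}R_\epsilon)$, so there are $O(n\ell^{5/4}\tau R_\epsilon)$ such steps in total. Since $\log(2\Delta/\sigma)=O(\tau)$, Lemma 4 bounds the remaining oracle calls by $O(\sqrt{L/\sigma}\,\tau R_\epsilon)$. $\square$

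## E Proof of Theorem 4

**Convergence.** Suppose first that all recorded chains are valid. Define $\bar y^{(r)}$ by (3) from their final outputs, even though some of these are not yet known in phase $r$.

In $\bar y^{(r)}$, the coefficients of $x^{(0)},\dots,x^{(r)}$ are nonnegative and sum to one. The sequence $a_j$ is nondecreasing, so the coefficient of each $g^{(j)}$ has absolute value
$$\frac{a_{r+1}a_j}{A_{r+1}B_r}\le\frac1{2\lambda}.$$
At the start of phase $r$, a chain $j<r$ has either finished or completed exactly $r-j$ stages. By (7), using its current estimate changes $\lambda\bar y^{(r)}$ by at most $10^{-(r-j)}\|g^{(j+1)}\|$. This proves (10). By Lemma 3, some $R=O(R_\epsilon)$ suffices, and the method has $R+T-1$ phases.

It remains to implement each phase in $O(D)$ rounds so that all recorded chains are valid.

**Median Case.** Validity follows from Lemmas 5 and 2. A phase contains at most $T$ votes. For each vote, run $\lceil\log_2(2T)\rceil$ independent trials in parallel. By Lemma 5 and a union bound, all votes finish with probability at least $1/2$, and otherwise the batch is repeated. A phase therefore takes $O(D)$ rounds in expectation, with $O(T\log(2T))$ vectors per message. Lemma 4 bounds the computation.

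**Minimum Case.** A *branch* of a chain is a sequence of node indices, which specifies whose candidate is selected at each completed stage. A *scenario* is a choice of one branch for each unfinished chain. The method carries out steps 1 and 2 of each phase for every scenario, and extends every branch in all $n$ ways. After step 2, the chains not yet recorded have distinct lengths of at most $T$, so there are at most $n^{T(T+1)/2}$ scenarios.

The center $y^{(j)}$ depends only on chains with smaller index. Given its center, chain $j$ depends only on its own branch. When chain $j$ reaches $T$ stages, all earlier chains have been fixed. Its center is therefore the same in every surviving scenario, and all $n^T$ of its branches are present.

One of these branches selects, at every stage $t$, a node that is similar at $(p_t,z_{t-1})$. Indeed, $p_t$ and $z_{t-1}$ are determined by the first $t-1$ selections, and such a node exists because $\delta_{\min}\le\sigma$. By (5), this branch satisfies (2) with $\Delta=4\sigma$ at every stage, so it is valid by Lemma 2.

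The network evaluates $\nabla f$ at all $n^T$ endpoints. The root tests (6) and (7), records any valid branch, and discards the scenarios that disagree with it. All combinations of branches of the later chains survive, so the argument applies again to chain $j+1$. The recorded branches thus form an execution of Algorithm 4 in which every chain is valid.

All scenarios share the same $O(1)$ passes over the tree in each phase. A phase therefore takes $O(D)$ rounds, with $n^{O(T^2)}$ vectors per message. Each stage of each chain is solved in at most $n^{O(T^2)}$ scenarios, so Lemma 4 gives the stated computation. $\square$
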